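# A Quantitative Second-Order Maximum Principle with Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The second-order maximum principle of Frankowska and Hoehener concerns the Mayer problem with free final point, no state constraints, and dynamics measurable in time and $C^2$ in the state. It states that, at almost every time, a certain quadratic expression is nonpositive on the relaxed controls that maximize the Hamiltonian. Under the same assumptions we extend it to controls that only nearly maximize the Hamiltonian. After normalization, the times at which some control within $\varepsilon$ of the maximum makes this expression exceed $\theta$ form a set of measure at most $C_n\,\varepsilon\,\theta^{-(n+1)/2}$. Here $C_n$ depends only on the state dimension $n$, and $\varepsilon$ lies below a threshold depending on $\theta$ and on the problem. The rate is optimal for $n\ge3$, and we also find the optimal rates for $n\le 2$. The estimate implies both the second-order maximality condition and the Jacobson-type inequality of those authors. For dynamics that are also smooth in the control, we prove that a weighted ratio of the Jacobson form to the Legendre form is integrable, with a bound depending only on $n$.

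**Key words:** Optimal control; Second-order maximum principle; Nearly singular control; Jacobson condition; Sharp estimates.

**AMS subject classification:** 49K15.

## 1 Introduction

We study the Mayer problem

$$\text{Minimize }\ \varphi(x(0),x(1))\tag{P}$$

among the absolutely continuous arcs $x:[0,1]\to\mathbb R^n$ that satisfy

$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\qquad x(0)\in K_0 .\tag{C}$$

The data are measurable in time, and the closed sets $U(t)\subset\mathbb R^m$ have no particular structure. Let $(\bar x,\bar u)$ be optimal and let $\bar p$ be its adjoint state. By Pontryagin's principle, $\bar u(t)$ maximizes the Hamiltonian for almost every $t$.

Frankowska and Hoehener [11, Theorem 3.1] complemented this by a second-order test. It uses the solution $W$ of a linear matrix equation, recalled in (3.2). Let $D(t)$ be the convex hull of the increments $(v,M)$ of $(f,f_x)$ at $\bar x(t)$ obtained by replacing $\bar u(t)$ with another control value. Put

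$$a=-\langle\bar p(t),v\rangle,\qquad b=\langle M^T\bar p(t)+W(t)v,v\rangle .$$

The *gap* $a\ge0$ is the amount by which $(v,M)$ fails to maximize the Hamiltonian. The second-order maximality condition of [11] states that, for almost every $t$ and every $(v,M)\in D(t)$,

$$a=0\quad\Longrightarrow\quad b\le0 .\tag{1.1}$$

Conditions of this kind go back to Jacobson [15] and to Gabasov and Kirillova [13]. Lou [16] proved one for measurable controls. Second-order conditions under end-point constraints are given in [19, 4, 9], and under state constraints in [12].

Condition (1.1) gives no information when the gap is positive, however small it is. It is empty if $\bar u(t)$ is the only maximizer for almost every $t$. Small positive gaps enter the existing theory in three ways. One may differentiate with respect to the control, as in [11, Theorems 3.6 and 6.1]. One may vary finitely many switching times, as in [17, 2] and recently [1]. Or one may use the abstract curvature functional of [8]. The first approach needs smoothness in $u$, the second needs a known structure of $\bar u$, and the third is not pointwise. It is also observed in [11] that (1.1) does not imply the Jacobson-type condition of [11, Theorem 3.6].

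We replace (1.1) by an estimate that covers positive gaps, with no additional assumption. Let $N$ be the size of $(v,M)$, defined in (3.3). Given $\theta\in(0,1)$, we prove that for all small $\varepsilon\ge0$ and all $\delta>0$ the implication

$$N\le\delta,\quad a\le\varepsilon\delta^2\quad\Longrightarrow\quad b\le\theta\delta^2\tag{1.2}$$

holds on $D(t)$, except on a set of times of measure at most $C_n\,\varepsilon\,\theta^{-(n+1)/2}$. This rate is optimal for $n\ge3$. For $n=2$ the optimal rate is $\varepsilon\theta^{-1}\log(2/\theta)$, and for $n=1$ the exceptional set is null.

The case $\varepsilon=0$ is (1.1), and the limit $\delta\to0$ gives the Jacobson-type inequality of [11]. There are also new consequences.

* In an asymptotic form of (1.1), the premise $a=0$ can be weakened to $a\le\psi(N)N^2$, with $\psi$ nondecreasing. This is valid for all problems exactly when $\int_0^1\psi(s)\,ds/s<\infty$.
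* Suppose that the control set is fixed and compact, the data are continuous, and the Hamiltonian is Lipschitz in time. Then a form of (1.1) holds at all but countably many times, and the exceptions can be counted.
* The estimate can reject an extremal that passes (1.1) and every test made of a fixed number of short needle variations.

The method also gives a version for ordered families of controls. For dynamics smooth in $u$, it gives an integral inequality that strengthens the Jacobson condition.

Linear bounds on the measure of the sublevel sets of a switching function are familiar as *hypotheses* in sufficient conditions for bang-bang controls, see [6]. Here a bound of this type is a consequence of optimality. We know of no earlier estimate of the form (1.2). The proof compares two estimates for the time derivative of an auxiliary value function. Optimality bounds its total mass, while each time at which (1.2) fails uses up a definite amount of this mass.

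Section 2 fixes the notation and the assumptions. The necessary conditions are stated in Section 3, and their sharpness in Section 4. Section 5 contains the variational inequalities on which they rest. The results of Sections 3 and 4 are proved in Sections 6 and 7.

## 2 Setting and notation

### 2.1 Preliminaries

We write $\mathbb B$ for the open unit ball of a Euclidean space, $|S|$ for the Lebesgue measure of $S$, and $\mathbf 1_S$ for its indicator. Subscripts $x$ and $u$ denote partial derivatives.

For $K\subset\mathbb R^m$ and $u_0\in K$, the adjacent cone $T^\flat_K(u_0)$ consists of the vectors $u$ with $\operatorname{dist}(u_0+hu,K)=o(h)$ as $h\to0+$. The second-order adjacent set $T^{\flat(2)}_K(u_0,u)$ consists of the vectors $w$ with $\operatorname{dist}(u_0+hu+h^2w,K)=o(h^2)$.

A pair $(q,\Psi)$, with $\Psi$ a symmetric matrix, is a *superjet* of $\varphi$ at $z$ if

$$\varphi(z+y)\le\varphi(z)+\langle q,y\rangle+\tfrac12\langle\Psi y,y\rangle+o(|y|^2).$$

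We use the projection and selection theorems [7, Theorems III.22 and III.23] in the following form. If $Z\subset[0,1]\times\mathbb R^k$ is Lebesgue$\,\otimes\,$Borel measurable, then its projection $S$ onto $[0,1]$ is Lebesgue measurable, and $Z$ contains the graph of a measurable map defined on $S$.

### 2.2 The problem and the assumptions

A *control* is a measurable selection of $U(\cdot)$, and a *process* is a pair $(x,u)$ satisfying (C). A process $(\bar x,\bar u)$ is a *strong local minimizer* if it is optimal among the processes with $\|x-\bar x\|_\infty$ small enough.

Our standing assumptions are those of [11, Theorem 3.1].

**(A1)** There exist constants $\rho,L_0>0$ and integrable functions $l$ and $l_R$, $R>0$, with the following properties.

(a) The map $f$ is measurable in $t$ and continuous in $u$, and the sets $f(t,x,U(t))$ are closed. For $u\in U(t)$ we have $|f(t,x,u)|\le L_0(1+|x|)$. For a.e. $t$ and all $u\in U(t)$, the map $f(t,\cdot,u)$ is $l_R(t)$-Lipschitz on $R\mathbb B$.

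(b) For $u\in U(t)$, the map $f(t,\cdot,u)$ is $C^2$ on $\bar x(t)+\rho\mathbb B$, and $f_x(t,\bar x(t),\cdot)$ is continuous on $U(t)$. For a.e. $t$ and all $u\in U(t)$, we have $\|f_x(t,\bar x(t),u)\|\le L_0$, and $f_x(t,\cdot,u)$ is $l(t)$-Lipschitz on that ball.

(c) The map $U(\cdot)$ is measurable, with closed nonempty values.

(d) The function $\varphi$ is differentiable.

We shall use the Filippov–Ważewski relaxation theorem [5, Theorem 10.4.4]. Let $u_1,\dots,u_J$ be controls, and let $F(t,x)$ be a convex combination of the $f(t,x,u_j(t))$ with weights measurable in $t$. Under (A1), every solution of $\dot x=F(t,x)$ starting in $K_0$ is a uniform limit of trajectories of (C) with the same initial point.

## 3 Quantitative second-order necessary conditions

### 3.1 General case

Let $(\bar x,\bar u)$ be a strong local minimizer satisfying (A1), and put $\mathcal H(t,x,p,u)=\langle p,f(t,x,u)\rangle$. The symbol $[t]$ means evaluation along $\bar x(t),\bar p(t),\bar u(t)$, where

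$$-\dot{\bar p}=f_x[t]^T\bar p,\qquad \bar p(1)=-\nabla_{x_2}\varphi(\bar x(0),\bar x(1)).\tag{3.1}$$

By the maximum principle, $\bar u(t)$ belongs for a.e. $t$ to the set $\bar U(t)$ of maximizers of $\mathcal H(t,\bar x(t),\bar p(t),\cdot)$ on $U(t)$. We disregard the null set of times at which this or (A1) fails.

Let $(\nabla\varphi(\bar x(0),\bar x(1)),\Psi)$ be a superjet of $\varphi$ at $(\bar x(0),\bar x(1))$, and let $\Psi_2$ be the lower right $n\times n$ block of $\Psi$. Define $W$ and $Y$ by

$$\begin{aligned}\dot W&=-f_x[t]^TW-Wf_x[t]-\mathcal H_{xx}[t],& W(1)&=-\Psi_2,\\ \dot Y&=f_x[t]Y,& Y(0)&=\mathrm{Id}.\end{aligned}\tag{3.2}$$

The matrix $W(t)$ is symmetric. Put

$$\Delta[t,u]=\big(f(t,\bar x(t),u)-f[t],\ f_x(t,\bar x(t),u)-f_x[t]\big),\qquad D(t)=\operatorname{co}\{\Delta[t,u]\mid u\in U(t)\}.$$

For any $\zeta=(v,M)\in\mathbb R^n\times\mathbb R^{n\times n}$ we define

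$$\begin{gathered}g(t,\zeta)=Y(t)^{-1}v,\qquad r(t,\zeta)=Y(t)^T\big(M^T\bar p(t)+W(t)v\big),\qquad N=\max\{|g|,|r|\},\\ a(t,\zeta)=-\langle\bar p(t),v\rangle,\qquad b(t,\zeta)=\langle M^T\bar p(t)+W(t)v,v\rangle=\langle r,g\rangle .\end{gathered}\tag{3.3}$$

Since $Y^T\bar p$ is constant,

$$a(t,\zeta)=-\langle\bar p(0),g(t,\zeta)\rangle.\tag{3.4}$$

On $D(t)$ we have $a\ge0$ and $N\le N_0$, for a constant $N_0>0$ provided by (A1). The set of times at which (1.2) fails is

$$E(\varepsilon,\theta,\delta)=\big\{t\ \big|\ \exists\,\zeta\in D(t):\ N(t,\zeta)\le\delta,\ \ a(t,\zeta)\le\varepsilon\delta^2,\ \ b(t,\zeta)>\theta\delta^2\big\}.$$

Finally, let

$$\omega_1(\theta)=0,\qquad\omega_2(\theta)=\theta^{-1}\log_2(2/\theta),\qquad\omega_n(\theta)=\theta^{-(n+1)/2}\quad(n\ge3).$$

Throughout, $C_n$ denotes a positive constant that depends only on $n$.

**Theorem 3.1.** *Let $(\bar x,\bar u)$ be a strong local minimizer of (P) satisfying (A1). Let $\bar p$ and $W$ be given by (3.1) and (3.2), for any superjet as above. Then for every $\theta\in(0,1)$ there exists $\varepsilon_\theta>0$ such that, for all $\varepsilon\in[0,\varepsilon_\theta]$ and all $\delta>0$, the set $E(\varepsilon,\theta,\delta)$ is measurable and*

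$$|E(\varepsilon,\theta,\delta)|\le C_n\,\omega_n(\theta)\,\varepsilon .\tag{3.5}$$

The threshold $\varepsilon_\theta$ depends on the problem, the minimizer and the superjet, but not on $\delta$.

Taking $\varepsilon=0$, $\delta=N_0$ and $\theta=1/2,1/3,\dots$ gives (1.1). The elements of $D(t)$ with zero gap are exactly the convex combinations of the $\Delta[t,u]$ with $u\in\bar U(t)$, so this is condition (3.9) of [11]. The second-order transversality condition of [11, Theorem 3.1] concerns the same $\bar p$ and $W$. It therefore holds together with (3.5), and we leave it unchanged.

The uniformity in $\delta$ yields pointwise conditions for controls that are not maximizers.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following statements hold.*

*(i) Let $\psi:(0,1]\to[0,\infty)$ be nondecreasing, with $\int_0^1\psi(s)\,ds/s<\infty$. For a.e. $t$, every sequence $\zeta_k\in D(t)$ with $0<N(t,\zeta_k)\to0$ and $a(t,\zeta_k)\le\psi(N(t,\zeta_k))N(t,\zeta_k)^2$ satisfies*

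$$\limsup_{k\to\infty}\frac{b(t,\zeta_k)}{N(t,\zeta_k)^2}\le0 .$$

*(ii) Fix a sequence $h_k\to0+$. For a.e. $t$, if $\zeta_k\in D(t)$, $\zeta_k/h_k\to\zeta$ and $a(t,\zeta_k)/h_k^2\to0$, then $b(t,\zeta)\le0$.*

If the data are regular in time, the exceptional times can be counted, even though $\bar u$ is only measurable. Let $b(t;u',u)$ be the value of $b(t,\cdot)$ at

$$\big(f(t,\bar x(t),u)-f(t,\bar x(t),u'),\ f_x(t,\bar x(t),u)-f_x(t,\bar x(t),u')\big).$$

**Corollary 3.3.** *In addition to the assumptions of Theorem 3.1, let $U(t)\equiv U$ be compact, and let $f(t,\bar x(t),u)$ and $f_x(t,\bar x(t),u)$ be continuous in $(t,u)$. Assume that $t\mapsto\mathcal H(t,\bar x(t),\bar p(t),u)$ is $L$-Lipschitz for every $u\in U$, where $L>0$. For every $t\in[0,1]$ put*

$$\beta(t)=\min_{u'\in\bar U(t)}\ \max_{u\in\bar U(t)}b(t;u',u)\ \ge0 .$$

*Then, for every $\theta\in(0,1)$,*

$$\#\{t\in[0,1]\mid\beta(t)>\theta N_0^2\}\le 2C_nLN_0^{-2}\,\omega_n(\theta).\tag{3.6}$$

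*In particular, $\beta$ vanishes outside a countable set.*

Condition (1.1) gives only that $\beta=0$ almost everywhere.

**Example 3.4.** Let $\mathcal K$ be the middle-thirds Cantor set and let $\alpha(t)=\operatorname{dist}(t,\mathcal K)^{1/2}$. We minimize $x_2(1)$ subject to

$$\dot x_1=u,\qquad\dot x_2=u\,(\alpha(t)-x_1),\qquad u\in\{0,1\},\qquad x(0)=0 .$$

For $\bar u=0$ and $\Psi=0$ we have $\bar p=(0,-1)$, $W=0$, $Y=\mathrm{Id}$, and $\bar U(t)=\{0\}$ a.e. The tangent cone to the control set is trivial. Thus the conditions of [11] are satisfied.

Every interval $I\subset[0,1]$ contains an interval of length at least $|I|/18$ that is disjoint from $\mathcal K$. Hence $\int_I\alpha\ge c|I|^{3/2}$ with $c>0$. A control equal to $1$ on $k$ intervals of total length $\ell$, and to $0$ elsewhere, costs at least $c(\ell/k)^{3/2}-\ell^2/2$. For fixed $k$ and small $\ell$, this is positive.

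On the other hand, $u=1$ gives $a=\alpha(t)$, $b=1$ and $N\le2$. If $4\varepsilon_j=3^{-j/2}$, then $E(\varepsilon_j,1/5,2)$ contains the $j$-th stage of the Cantor construction. Therefore $|E(\varepsilon_j,1/5,2)|/\varepsilon_j\ge4(2/\sqrt3)^j\to\infty$, and Theorem 3.1 rejects $\bar u$.

Several control values may also be applied one after another, instead of being mixed. A *packet* at time $t$ is a finite sequence $\pi=(\lambda_i,\zeta_i)_{i=1}^k$ with $\zeta_i\in D(t)$, $\lambda_i\ge0$ and $\sum\lambda_i=1$. Let $a(t,\pi)$ and $N(t,\pi)$ be the largest of the $a(t,\zeta_i)$ and of the $N(t,\zeta_i)$. With $g_i=g(t,\zeta_i)$ and $r_i=r(t,\zeta_i)$, put

$$b(t,\pi)=\sum_i\lambda_i^2\langle r_i,g_i\rangle+2\sum_{j<i}\lambda_i\lambda_j\langle r_i,g_j\rangle.\tag{3.7}$$

Define $E^*(\varepsilon,\theta,\delta)$ in the same way as $E(\varepsilon,\theta,\delta)$, with packets of arbitrary length in place of $\zeta$.

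**Theorem 3.5.** *Under the assumptions of Theorem 3.1, for every $\theta\in(0,1)$ there exists $\varepsilon_\theta>0$ such that, for all $\varepsilon\in[0,\varepsilon_\theta]$ and $\delta>0$, the set $E^*(\varepsilon,\theta,\delta)$ is measurable and*

$$|E^*(\varepsilon,\theta,\delta)|\le C_n\,\theta^{-(n+3)/2}\,\varepsilon .$$

For $\varepsilon=0$ this is a multiple-needle condition of the classical kind, see [13, 14]. We do not claim that the exponent in Theorem 3.5 is optimal.

### 3.2 Dynamics that are smooth in the control

Here we add the assumption used in [11, Theorem 3.6].

**(A2)** The function $\varphi$ is twice differentiable. There exist a constant $L_1$ and an integrable function $\tilde l$ such that, for a.e. $t$, the map $f(t,\cdot,\cdot)$ is twice differentiable on $(\bar x(t)+\rho\mathbb B)\times(\bar u(t)+\rho\mathbb B)$, its first and second derivatives are respectively $L_1$-Lipschitz and $\tilde l(t)$-Lipschitz there, and $\|f_u[t]\|\le L_1$.

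We take $\Psi=\varphi''(\bar x(0),\bar x(1))$. If $\mathcal H_u[t]=0$, let $\mathcal T(t)=T^\flat_{U(t)}(\bar u(t))\times\{0\}$. Otherwise let

$$\mathcal T(t)=\{(u,w)\mid\mathcal H_u[t]u=0,\ w\in T^{\flat(2)}_{U(t)}(\bar u(t),u)\}.$$

For $(u,w)\in\mathcal T(t)$ put $\zeta_u=(f_u[t]u,f_{xu}[t]u)$, where $f_{xu}[t]u$ is the derivative of $f_x$ in the control direction $u$. Define

$$A=-\mathcal H_u[t]w-\tfrac12\mathcal H_{uu}[t]uu,\qquad B=b(t,\zeta_u),\qquad N=N(t,\zeta_u).$$

Thus $A$ is the Legendre form, corrected for the curvature of $U(t)$, and $B$ is the Jacobson form.

Given $h_k\to0+$, the definition of the adjacent sets and Taylor's formula provide $u_k\in U(t)$ with

$$\Delta[t,u_k]/h_k\to\zeta_u,\qquad a(t,\Delta[t,u_k])/h_k^2\to A .$$

Hence $A\ge0$. Corollary 3.2(ii) then shows that, for a.e. $t$ and all $(u,w)\in\mathcal T(t)$,

$$A=0\quad\Longrightarrow\quad B\le0 .\tag{3.8}$$

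This is the Jacobson-type inequality of [11, Theorem 3.6], now obtained from Theorem 3.1. To strengthen it, let

$$\Theta(t)=\sup\left\{\frac BA\Big(\frac B{N^2}\Big)^{(n-1)/2}\ \Big|\ (u,w)\in\mathcal T(t),\ B>0\right\},$$

with the conventions $B/0=+\infty$ and $\sup\emptyset=0$.

**Theorem 3.6.** *If $(\bar x,\bar u)$ is a strong local minimizer of (P) satisfying (A1) and (A2), then $\Theta$ is measurable and*

$$\int_0^1\Theta(t)\,dt\le C_n .\tag{3.9}$$

Condition (3.8) already follows from $\Theta<\infty$ a.e. Inequality (3.9) resembles the Lyapunov inequality of Sturm–Liouville theory. It also limits how fast the Legendre form can degenerate near a null set of times.

## 4 Sharpness of the estimates

In each problem of this section, (A1) holds, $\varphi$ is linear, $\Psi=0$, and $(\bar x,\bar u)$ is a global minimizer.

**Theorem 4.1.** *(i) For $n\ge2$ there exists $C_n'>0$ such that, for every $\theta\in(0,1/32]$, some problem in $\mathbb R^n$ with $U(t)\equiv\{0,1\}$ satisfies*

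$$\liminf_{\varepsilon\to0+}\frac{|E(\varepsilon,\theta,4)|}{\varepsilon}\ge C_n'\,\omega_n(\theta).$$

*(ii) For $n\ge3$ there is a single problem in $\mathbb R^n$ such that, for every $\sigma<(n+1)/2$,*

$$\lim_{\theta\to0+}\ \theta^{\sigma}\liminf_{\varepsilon\to0+}\frac{|E(\varepsilon,\theta,4)|}{\varepsilon}=+\infty .$$

*(iii) For $n\ge3$, Theorem 3.6 becomes false if the exponent $(n-1)/2$ in $\Theta$ is replaced by any $\sigma\in[0,(n-1)/2)$.*

By (ii), for $n\ge3$ the exponent in (3.5) cannot be lowered even if the constant is allowed to depend on the problem. The integral condition of Corollary 3.2(i) is also exact.

**Theorem 4.2.** *Let $\psi:(0,1]\to[0,\infty)$ be nondecreasing, with $\int_0^1\psi(s)\,ds/s=\infty$. There is a problem in $\mathbb R^2$ for which the conclusion of Corollary 3.2(i) fails at every $t\in[0,1)$.*

## 5 Variational inequalities

### 5.1 The increment of the cost

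In this subsection the assumptions of Theorem 3.1 are in force. A *variation supported in* a measurable set $S$ is a map

$$\zeta(t)=(v(t),M(t))=\sum_{j=1}^J\mu_j(t)\,\Delta[t,u_j(t)],$$

where the $u_j$ are controls, the $\mu_j\ge0$ are measurable, and $\sum\mu_j\le\mathbf 1_S$. We write $a(t),g(t),r(t),N(t)$ for the quantities (3.3) at $\zeta(t)$.

The next lemma rests on the classical increment computation, compare [13, 16] and [11, (6.2)]. We need to retain the gap and to have a uniform remainder.

**Lemma 5.1.** *There exist $s_0>0$ and a function $\varpi$ with $\varpi(s)\to0$ as $s\to0+$ such that every variation supported in a set $S$ with $|S|\le s_0$ satisfies*

$$\int_0^1\Big(\Big\langle r(t),\int_0^tg\Big\rangle-a(t)\Big)dt\le\varpi(|S|)\Big(\int_0^1N\Big)^2 .\tag{5.1}$$

*Proof.* Put $\nu=\int_0^1N\le N_0|S|$. Below, $o(1)$ denotes quantities that tend to zero with $|S|$, uniformly over all variations. Let $x$ solve $\dot x=F(t,x)$, $x(0)=\bar x(0)$, where

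$$F(t,x)=\Big(1-\sum_j\mu_j(t)\Big)f(t,x,\bar u(t))+\sum_j\mu_j(t)f(t,x,u_j(t)).$$

By the growth condition, $x$ exists on $[0,1]$, and both $x$ and $\bar x$ stay in a fixed ball $R\mathbb B$. The difference $\xi=x-\bar x$ satisfies $|\dot\xi|\le l_R|\xi|+|v|$. Gronwall's lemma gives $\|\xi\|_\infty\le C\nu$, with $C$ independent of the variation.

For small $|S|$ we therefore have $\|\xi\|_\infty<\rho$. By local optimality and the relaxation theorem we also have

$$\varphi(\bar x(0),x(1))\ge\varphi(\bar x(0),\bar x(1)).\tag{5.2}$$

Taylor's formula gives

$$\dot\xi=f_x[t]\xi+v+e_1,\qquad e_1=M\xi+\tfrac12f_{xx}[t]\xi\xi+e_2,$$

where

$$|e_2|\le\big(l(t)\mathbf 1_S(t)+\phi(t,\|\xi\|_\infty)\big)|\xi|^2,\qquad \phi(t,s)=\sup_{|y|\le s}\|f_{xx}(t,\bar x(t)+y,\bar u(t))-f_{xx}[t]\|\le2l(t).$$

By dominated convergence, $\int_0^1\phi(t,s)\,dt\to0$ as $s\to0$. Moreover $\|M\|\le2L_0\mathbf 1_S$ and $\|f_{xx}[t]\|\le l(t)$. Consequently

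$$\|e_2\|_1=o(1)\nu^2,\qquad\|e_1\|_1=o(1)\nu,\qquad \sup_t\Big|Y(t)^{-1}\xi(t)-\int_0^tg\Big|=o(1)\nu .\tag{5.3}$$

Let $\Lambda=\langle\bar p,\xi\rangle+\frac12\langle W\xi,\xi\rangle$. Then $\Lambda(0)=0$, while (5.2) and the superjet inequality give $\Lambda(1)\le o(1)\nu^2$. By (3.1) and (3.2),

$$\dot\Lambda=-a+\langle r,Y^{-1}\xi\rangle+\langle\bar p,e_2\rangle+\langle W\xi,e_1\rangle .$$

Integrating and using (5.3), we obtain (5.1). $\square$

### 5.2 An auxiliary value function

The rest of this section does not refer to (P). Let $d,k\ge1$, and let

$$a_i:[0,1]\to[0,\infty),\qquad g_i,r_i:[0,1]\to\mathbb R^d,\qquad i=1,\dots,k,$$

be bounded and measurable. Let $\mathcal C$ be the set of measurable maps $c:[0,1]\to[0,1]^k$ with $\sum c_i\le1$. We write $a_c=\sum c_ia_i$, and define $g_c$ and $r_c$ in the same way. We assume that, for some $\eta\ge0$,

$$Q(c):=\int_0^1\Big(\Big\langle r_c(t),\int_0^tg_c\Big\rangle-a_c(t)\Big)dt\le\eta\qquad\forall c\in\mathcal C.\tag{5.4}$$

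Fix $t$ and weights $\lambda_i\ge0$ with sum $1$. Divide $[0,1]$ into consecutive intervals of lengths $\lambda_1,\dots,\lambda_k$. Let $\hat g$ and $\hat r$ be the step functions equal to $g_i(t)$ and $r_i(t)$ on the $i$-th interval. Put

$$\gamma(\tau)=\int_0^\tau\hat g+\int_\tau^1\hat r,\qquad a_\lambda=\sum_i\lambda_ia_i(t),\qquad b_\lambda=2\int_0^1\Big\langle\hat r(\tau),\int_0^\tau\hat g\Big\rangle d\tau .$$

Note that $b_\lambda$ equals the right-hand side of (3.7).

**Lemma 5.2.** *Under (5.4) there is a Borel function $\chi\ge0$ on $[0,1)\times\mathbb R^d$ with the following two properties. For every $z$,*

$$\int_0^1\chi(t,z)\,dt\le\eta+\tfrac12|z|^2.\tag{5.5}$$

*For a.e. $t$, all weights $\lambda$, every $s>0$ and a.e. $y\in\mathbb R^d$,*

$$s\int_0^1\chi\big(t,y+s\gamma(\tau)\big)\,d\tau\ge\tfrac12s^2b_\lambda-sa_\lambda-\tfrac12|y|^2-\eta .\tag{5.6}$$

*Proof.* **Step 1.** Define

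$$V(t,z)=\sup_{c\in\mathcal C}\int_t^1\big(\langle r_c,z_c\rangle-a_c\big)\,d\tau,\qquad z_c(\tau)=z+\int_t^\tau(g_c-r_c).$$

With $q=\int_t^1r_c$, the integral equals

$$Q(c\mathbf 1_{[t,1]})+\langle q,z\rangle-\tfrac12|q|^2 .$$

This expression is modelled on the dual formula for Moreau's envelope [18]. The choice $c=0$ and assumption (5.4) give

$$0\le V(t,z)\le\eta+\tfrac12|z|^2,\qquad V(1,z)=0 .\tag{5.7}$$

Since the data are bounded, the integral is locally Lipschitz in $(t,z)$, uniformly in $c$. Hence $V$ is locally Lipschitz. It is nonincreasing in $t$, because $c$ may vanish on an initial interval. The Borel function

$$\chi(t,z)=\limsup_{j\to\infty}\ j\big(V(t,z)-V(t+1/j,z)\big)$$

is nonnegative and equals $-\partial_tV$ wherever this derivative exists. So $\int_0^1\chi(t,z)\,dt=V(0,z)$, which proves (5.5).

**Step 2.** Let $t\in(0,1)$ be a Lebesgue point of all the data, and suppose that $V$ is differentiable at $(t,z)$. Take $c$ equal to the $i$-th basis vector on $[t,t+h]$ and arbitrary afterwards. This gives

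$$V(t,z)\ge\int_t^{t+h}\big(\langle r_i,z_c\rangle-a_i\big)d\tau+V(t+h,z_c(t+h)).$$

Subtracting $V(t,z)$, dividing by $h$ and letting $h\to0+$, we get

$$\chi(t,z)\ge\langle r_i(t),z\rangle-a_i(t)+\langle\nabla_zV(t,z),g_i(t)-r_i(t)\rangle,\qquad i=1,\dots,k.\tag{5.8}$$

By the theorems of Rademacher and Fubini, for a.e. $t$ there is a Borel null set $Z_t\subset\mathbb R^d$ such that $V$ is differentiable at $(t,z)$ and (5.8) holds for all $z\notin Z_t$.

**Step 3.** Fix such a $t$, together with $\lambda$ and $s$, and put $z(\tau)=y+s\gamma(\tau)$. By Fubini's theorem, for a.e. $y$ we have $z(\tau)\notin Z_t$ for a.e. $\tau$. For these $y$, the Lipschitz function $\tau\mapsto V(t,z(\tau))$ has derivative $s\langle\nabla_zV,\hat g-\hat r\rangle$ almost everywhere. Thus (5.8) gives

$$s\int_0^1\chi(t,z(\tau))\,d\tau\ge s\int_0^1\langle\hat r,z\rangle\,d\tau-sa_\lambda+V(t,z(1))-V(t,z(0)).$$

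Put $\bar r=\int_0^1\hat r$, so that $z(0)=y+s\bar r$. Then

$$s\int_0^1\langle\hat r,z\rangle\,d\tau=s\langle\bar r,y\rangle+\tfrac12s^2b_\lambda+\tfrac12s^2|\bar r|^2=\tfrac12s^2b_\lambda+\tfrac12|z(0)|^2-\tfrac12|y|^2 .$$

By (5.7), $V(t,z(1))-V(t,z(0))\ge-\eta-\frac12|z(0)|^2$. These relations together give (5.6). $\square$

### 5.3 The main estimate

Now let $k=1$ and drop the index. Put $b=\langle r,g\rangle$ and $N=\max\{|g|,|r|\}$. In this case the paths $s\gamma$ are segments, and they sweep out a planar region as $s$ varies. Averaging over this region gives the sharp exponent.

**Proposition 5.3.** *Assume (5.4) with $k=1$. For $h>0$ let*

$$S_h=\{t\mid b>0,\ \ aN\le hb,\ \ \eta N^2\le h^2b\}.$$

*There is a constant $\kappa_d$, depending only on $d$, such that*

$$\int_{S_h}b^{d/2}N^{1-d}\,dt\le\kappa_d\,h .\tag{5.9}$$

*Proof.* We may assume that $S_h\ne\emptyset$. Since $b\le N^2$, this implies $\eta\le h^2$. The set $S_h$ is the disjoint union of the sets

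$$S_h^j=S_h\cap\{4^j|g|\le|r|<4^{j+1}|g|\},\qquad j\in\mathbb Z .$$

**Step 1: the set $S_h^0$.** Fix $t\in S_h^0$ for which (5.6) is valid. Put

$$R=8h/N,\qquad\sigma=R\sqrt b/2 .$$

If $R\le s\le2R$ and $|y|<\sigma$, each of the numbers $sa$, $\frac12|y|^2$ and $\eta$ is at most $s^2b/8$. The right-hand side of (5.6) is then at least $R^2b/8$.

Here $\gamma(\tau)=\tau g+(1-\tau)r$. We integrate (5.6) in $s$ and $y$, and substitute $(\alpha,\beta)=(s\tau,s(1-\tau))$, for which $d\alpha\,d\beta=s\,ds\,d\tau$. With $T=\{(\alpha,\beta)\in[0,\infty)^2\mid R\le\alpha+\beta\le2R\}$, the result is

$$\int_{\mathbb R^d}\chi(t,z)\,\Xi(z)\,dz\ge\tfrac18R^3b\,\sigma^d|\mathbb B|,\qquad \Xi(z)=\big|\{(\alpha,\beta)\in T\mid|z-\alpha g-\beta r|<\sigma\}\big|.\tag{5.10}$$

The function $\Xi$ vanishes outside $20h\mathbb B$, because $2RN+\sigma\le20h$.

We bound $\Xi$ in two ways. First, $\Xi\le|T|=\frac32R^2=6\sigma^2/b$. Second, let $\omega=(|r|^2|g|^2-b^2)^{1/2}$. If $\omega>0$, the map $(\alpha,\beta)\mapsto\alpha g+\beta r$ multiplies areas by $\omega$. A ball of radius $\sigma$ meets its image plane in a set of area at most $\pi\sigma^2$. Hence $\Xi\le\pi\sigma^2/\omega$.

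On $S_h^0$ we have $\max\{b,\omega\}\ge|r||g|/\sqrt2\ge N^2/(4\sqrt2)$. Therefore $\Xi\le34\sigma^2/N^2$, and (5.10) yields

$$\int_{20h\mathbb B}\chi(t,z)\,dz\ge\frac{|\mathbb B|}{272}R^3b\,\sigma^{d-2}N^2=\frac{8^{d+1}2^{2-d}|\mathbb B|}{272}\,h^{d+1}\,b^{d/2}N^{1-d}.$$

By (5.5) and $\eta\le h^2$, the integral in $t$ of the left-hand side is at most $201\cdot20^d|\mathbb B|h^{d+2}$. Thus, with $\kappa_d'$ depending only on $d$,

$$\int_{S_h^0}b^{d/2}N^{1-d}\,dt\le\kappa_d'h .\tag{5.11}$$

**Step 2: the sets $S_h^j$.** Replace $(g,r)$ by $(2^jg,2^{-j}r)$. This changes neither $Q$ nor $b$. On $S_h^j$ the ratio of the new norms lies in $[1,4)$, and the new value of $N$ is

$$N'=2^{-j}|r|\le q_jN,\qquad q_j:=4\cdot2^{-|j|}.$$

For $j\ge0$ this follows from $|r|\le N$, and for $j<0$ from $|r|<4^{j+1}N$.

On $S_h^j$ we therefore have $aN'\le(q_jh)b$ and $\eta N'^2\le(q_jh)^2b$. We apply (5.11) to the new data, with $q_jh$ in place of $h$. Since $d\ge1$,

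$$\int_{S_h^j}b^{d/2}N^{1-d}\,dt\le q_j^{d-1}\int_{S_h^j}b^{d/2}N'^{\,1-d}\,dt\le\kappa_d'q_j^d\,h .$$

Summing over $j\in\mathbb Z$ proves (5.9). $\square$

## 6 Proofs of the necessary conditions

### 6.1 Proofs of Theorems 3.1 and 3.5

Fix $\theta\in(0,1)$. Let $E_k$ be the subset of $E^*(\varepsilon,\theta,\delta)$ defined by packets of length $k$. Then $E_1=E(\varepsilon,\theta,\delta)$, and the sets $E_k$ increase to $E^*(\varepsilon,\theta,\delta)$.

**Step 1: measurability.** By Carathéodory's theorem, every element of $D(t)$ is a convex combination of $n+n^2+1$ elements $\Delta[t,u]$. The graph of $U$ is Lebesgue$\,\otimes\,$Borel measurable. The map $\Delta$ is measurable on it, since $f_x$ is a pointwise limit of difference quotients.

Hence $E_k$ is the projection of a measurable set of times, control values and weights. It is therefore measurable, and these control values and weights can be selected measurably on $E_k$.

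All our sets increase with $\varepsilon$, so it suffices to prove the estimates for $\varepsilon>0$. If $E_k\neq\emptyset$, then $\theta\delta^2<N_0^2$. We may thus assume that $\delta\le N_0/\sqrt\theta$.

**Step 2: removing the direction of the adjoint state.** Let $\Pi$ be the orthogonal projection onto $\bar p(0)^\perp$, and let $d$ be the dimension of this space. Put $P=N_0/(\sqrt\theta\,|\bar p(0)|)$ if $\bar p(0)\ne0$, and $P=0$ otherwise. By (3.4), every $\zeta\in D(t)$ with $a(t,\zeta)\le\varepsilon\delta^2$ satisfies

$$|g(t,\zeta)-\Pi g(t,\zeta)|\le P\varepsilon\delta .\tag{6.1}$$

If $d=0$, it follows that $b(t,\pi)\le P\varepsilon\delta^2$ for every packet with $N\le\delta$ and $a\le\varepsilon\delta^2$. Then $E^*$ is null as soon as $P\varepsilon\le\theta$. From now on $d\ge1$.

**Step 3: reduction to Section 5.** Let $K>0$ be a number depending only on $n$ and $\theta$, to be chosen in Step 5. Suppose that $|E_k|>K\varepsilon$ for some $k$.

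Choose $S\subset E_k$ with $|S|=K\varepsilon$. On $S$, select packets $(\lambda_i(t),\zeta_i(t))_{i\le k}$ as in Step 1, and put $\zeta_i=0$ outside $S$. Let $a_i,g_i,r_i$ be the corresponding functions (3.3). For each $c\in\mathcal C$, the map $\sum c_i\zeta_i$ is a variation supported in $S$, and it satisfies $N\le\delta\mathbf 1_S$. If $K\varepsilon\le s_0$, Lemma 5.1 gives

$$Q(c)\le\varpi(K\varepsilon)K^2\varepsilon^2\delta^2 .$$

Now replace $g_i,r_i$ by $\Pi g_i,\Pi r_i$, regarded as vectors of $\mathbb R^d$. We have $\langle\Pi r,\Pi g\rangle=\langle r,\Pi g\rangle$. By (6.1), the replacement changes $b_{\lambda(t)}$ by at most $P\varepsilon\delta^2$, and it changes $Q(c)$ by at most $P\varepsilon\delta^2|S|^2$.

Choose $\varepsilon_\theta>0$ such that, for $0<\varepsilon\le\varepsilon_\theta$,

$$K\varepsilon\le s_0,\qquad P\varepsilon\le\theta/2,\qquad(\varpi(K\varepsilon)+P\varepsilon)K^2\le1 .$$

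This choice depends neither on $\delta$ nor on $k$. For such $\varepsilon$, the projected data satisfy (5.4) with $\eta=\varepsilon^2\delta^2$, and

$$a_i\le\varepsilon\delta^2,\qquad|g_i|,|r_i|\le\delta,\qquad b_{\lambda(t)}\ge\theta\delta^2/2\qquad\text{on }S.\tag{6.2}$$

**Step 4: three bounds for $|S|$.**

*(a) The case $k=1$.* Put $h=2\varepsilon\delta/\theta$. On $S$ we have $aN\le\varepsilon\delta^3\le hb$ and $\eta N^2\le\varepsilon^2\delta^4\le h^2b$. So $S\subset S_h$. Proposition 5.3 gives $|S|(\theta/2)^{d/2}\delta\le\kappa_dh$, that is,

$$|S|\le\kappa_d\,(2/\theta)^{1+d/2}\,\varepsilon .\tag{6.3}$$

*(b) The case $k=d=1$.* By (6.2), $\theta\delta/2\le|g|\le\delta$ on $S$. Split $S$ according to the sign of $g$ and the integer $j$ with $2^{-j-1}\delta<|g|\le2^{-j}\delta$. There are at most $4\log_2(2/\theta)$ parts.

If $s$ and $t$ lie in the same part $S'$, then $r(t)g(s)\ge\frac12r(t)g(t)\ge\theta\delta^2/4$. The inequality $Q(\mathbf 1_{S'})\le\eta$ gives

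$$\theta|S'|^2/8-\varepsilon|S'|\le\varepsilon^2 .$$

Thus $|S'|\le9\varepsilon/\theta$, and

$$|S|\le36\,\theta^{-1}\log_2(2/\theta)\,\varepsilon .\tag{6.4}$$

*(c) Arbitrary $k$.* Put $s=16\varepsilon/\theta$ and $\sigma=s\delta\sqrt\theta/4$. For $t\in S$, $\lambda=\lambda(t)$ and $|y|<\sigma$, each of the numbers $sa_\lambda$, $\frac12|y|^2$ and $\eta$ is at most $s^2\theta\delta^2/16$. By (6.2), the right-hand side of (5.6) is at least $s^2\theta\delta^2/16$.

Since $|\gamma|\le\delta$, integration in $y$ gives

$$\int_{2s\delta\mathbb B}\chi(t,z)\,dz\ge|\mathbb B|\sigma^d\,s\theta\delta^2/16\qquad\text{for a.e. }t\in S.$$

By (5.5), the integral in $t$ of the left-hand side is at most $3|\mathbb B|(2s\delta)^ds^2\delta^2$. Therefore

$$|S|\le768\cdot8^d\,\theta^{-2-d/2}\,\varepsilon .\tag{6.5}$$

**Step 5: conclusion.** The coefficients of $\varepsilon$ in (6.3)–(6.5) do not depend on $K$. Take $K$ to be twice the relevant coefficient. Then $|S|=K\varepsilon$ is impossible, so $|E_k|\le K\varepsilon$.

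If $\bar p(0)\ne0$, then $d=n-1$. Theorem 3.1 follows from (6.3) for $n\ge3$ and from (6.4) for $n=2$. Theorem 3.5 follows from (6.5) on letting $k\to\infty$. The case $n=1$ was settled in Step 2.

If $\bar p(0)=0$, then $d=n$ and $a\equiv0$, so $E^*(\varepsilon,\theta,\delta)$ does not depend on $\varepsilon$. By the argument based on (6.5), its measure is at most $K\varepsilon$ for all small $\varepsilon>0$. Hence it is null, and both theorems hold in this case too. $\square$

### 6.2 Proofs of the corollaries

*Proof of Corollary 3.2.* (i) Put $\delta_j=2^{-j}$ and $\varepsilon_j=\psi(\delta_j)$. The assumption on $\psi$ gives $\sum\varepsilon_j<\infty$. By (3.5) and the Borel–Cantelli lemma, a.e. $t$ has the following property: for each rational $\theta\in(0,1)$, it belongs to only finitely many of the sets $E(\varepsilon_j,\theta,\delta_j)$.

Suppose that the conclusion fails at $t$. Then, for some rational $\theta\in(0,1)$, we have $b(t,\zeta_k)>4\theta N(t,\zeta_k)^2$ for infinitely many $k$. For such a $k$, the inequalities $\delta_{j+1}<N(t,\zeta_k)\le\delta_j$ imply $t\in E(\varepsilon_j,\theta,\delta_j)$. Infinitely many $j$ arise in this way, so $t$ lies in a null set.

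(ii) Suppose that $b(t,\zeta)>0$. Choose an integer $j\ge2$ with $N(t,\zeta)<j$ and $b(t,\zeta)>1/j$. Then, for every $\varepsilon>0$,

$$t\in\liminf_{k\to\infty}E(\varepsilon,j^{-3},jh_k).$$

By Fatou's lemma and (3.5), this set has measure at most $C_n\omega_n(j^{-3})\varepsilon$ for small $\varepsilon$. The intersection of these sets over $\varepsilon$ is null, and so is the union of the intersections over $j$. $\square$

*Proof of Corollary 3.3.* Suppose that $\beta(t_0)>\theta N_0^2$. We claim that, for all $t$ near $t_0$ and all $u'\in\bar U(t)$, some $u\in\bar U(t_0)$ satisfies $b(t;u',u)>\theta N_0^2$. Otherwise compactness and continuity would give $u'\in\bar U(t_0)$ with $b(t_0;u',u)\le\theta N_0^2$ for all $u\in\bar U(t_0)$, which is excluded.

We use the claim with $u'=\bar u(t)$. For $u\in\bar U(t_0)$, the Lipschitz assumption gives $a(t,\Delta[t,u])\le2L|t-t_0|$. Thus, for small $\varepsilon>0$, the set $E(\varepsilon,\theta,N_0)$ contains almost every $t\in[0,1]$ with $|t-t_0|\le\varepsilon N_0^2/(2L)$.

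Given $J$ such points $t_0$, these neighborhoods are disjoint for small $\varepsilon$. By (3.5), $J\varepsilon N_0^2/(2L)\le C_n\omega_n(\theta)\varepsilon$. This proves (3.6). $\square$

### 6.3 Proof of Theorem 3.6

We use the following special case of [11, Theorem 6.1], valid for a strong local minimizer under (A1) and (A2). Let $(u,w)$ be a bounded measurable selection of $\mathcal T(\cdot)$, and let $y$ solve $\dot y=f_x[t]y+f_u[t]u$, $y(0)=0$. Then

$$\tfrac12\langle\Psi_2y(1),y(1)\rangle\ge\int_0^1\Big(\mathcal H_u[t]w+\tfrac12\mathcal H_{uu}[t]uu+\mathcal H_{xu}[t]yu+\tfrac12\mathcal H_{xx}[t]yy\Big)dt .$$

By (3.2), $\frac d{dt}\langle Wy,y\rangle=-\mathcal H_{xx}[t]yy+2\langle Wf_u[t]u,y\rangle$. With $g$ and $r$ evaluated at $\zeta_{u(t)}$, the inequality becomes

$$\int_0^1\Big(\Big\langle r(t),\int_0^tg\Big\rangle-A(t)\Big)dt\le0 .$$

The set $\mathcal T(t)$ is invariant under $(u,w)\mapsto(cu,c^2w)$ for $c\ge0$, and $c^2A\le cA$ for $c\in[0,1]$. Hence the bounded data $(A,g,r)$ satisfy (5.4) with $k=1$ and $\eta=0$.

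The graph of $\mathcal T$ is measurable. Indeed, $\operatorname{dist}(z,U(t))$ is measurable in $t$ and continuous in $z$, and the limits defining the adjacent sets may be taken along rational $h$. By the projection theorem, $\Theta$ is measurable.

If $\bar p(0)=0$, then $A\equiv0$, and $\Theta=0$ a.e. by (3.8). Let $\bar p(0)\ne0$ and put $d=n-1$. Since $\mathcal H_u[t]u=0$, relation (3.4) shows that $g\in\bar p(0)^\perp$. If $d=0$, then $B=0$ and again $\Theta=0$.

Let $d\ge1$ and $S=\{\Theta>0\}$. Let $\vartheta$ be a measurable function with $0<\vartheta<\Theta$ on $S$. Select measurably on $S$ a pair $(u,w)\in\mathcal T(t)$ such that

$$B>0,\qquad\vartheta AN^d\le B^{1+d/2}.$$

These inequalities are invariant under $(u,w)\mapsto(cu,c^2w)$ for $c>0$, whereas $B^{d/2}N^{1-d}$ is multiplied by $c$. We may therefore arrange that $B^{d/2}N^{1-d}=\vartheta$. Then $AN\le B$.

Let $S^{(j)}=S\cap\{|u|+|w|\le j\}$, and replace $(u,w)$ by $(0,0)$ outside $S^{(j)}$. Replacing $r$ by $\Pi r$ changes neither $Q$ nor $B$, and does not increase $N$. Proposition 5.3, with $h=1$ and $\eta=0$, gives $\int_{S^{(j)}}\vartheta\le\kappa_d$. Letting $j\to\infty$ and then $\vartheta\uparrow\Theta$ proves (3.9). $\square$

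## 7 Proofs of sharpness

### 7.1 Proof of Theorem 4.1

**Step 1: a family of problems.** Let $(g_i,r_i)_{i\ge1}$ be a finite or infinite sequence of pairs of vectors of $\mathbb R^{n-1}$, each of norm at most $3$. Assume that $b_i:=\langle r_i,g_i\rangle\in(0,1]$ and that

$$\sum_{j<i}\langle r_i,g_j\rangle\mu_i\mu_j\le\sum_ib_i\mu_i^2\qquad\text{for all summable }\mu_i\ge0 .\tag{7.1}$$

Put $t_i=1-2^{-i}$ and $I_i=[t_{i-1},t_i)$. On $I_i$ define

$$g(t)=g_i,\qquad r(t)=r_i,\qquad \alpha(t)=3b_i(t-t_{i-1}),$$

and let these functions vanish at the remaining times. Writing $x=(y,x_n)$, we minimize $x_n(1)$ subject to

$$\dot y=u\,g(t),\qquad\dot x_n=u\,\alpha(t)-u\langle r(t),y\rangle,\qquad u\in\{0,1\},\qquad x(0)=0 .\tag{7.2}$$

Assumption (A1) holds. For a control $u$, put $\mu_i=\int_{I_i}u$. Since $0\le u\le1$, we have $\int_{I_i}u\alpha\ge\frac32b_i\mu_i^2$. By (7.1),

$$x_n(1)=\int_0^1u\alpha-\tfrac12\sum_ib_i\mu_i^2-\sum_{j<i}\langle r_i,g_j\rangle\mu_i\mu_j\ge0 .$$

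So $\bar u=0$ is a global minimizer, with $\bar p=(0,\dots,0,-1)$, $W=0$ and $Y=\mathrm{Id}$.

For $t\in I_i$, the element $\Delta[t,1]$ has $a=\alpha(t)$, $b=b_i$ and $N\le4$. If $b_i>16\theta$, then $E(\varepsilon,\theta,4)$ contains every $t\in I_i$ with $t-t_{i-1}\le16\varepsilon/(3b_i)$. Hence

$$\liminf_{\varepsilon\to0+}\frac{|E(\varepsilon,\theta,4)|}\varepsilon\ge\sum_{i:\ b_i>16\theta}\frac1{b_i}.\tag{7.3}$$

**Step 2: the case $n=2$.** Put $\beta=32\theta$ and $J=1+\lfloor\log_2(1/\beta)\rfloor$. For $1\le i\le J$ let $g_i=2^{i-1}\beta$ and $r_i=2^{1-i}$. Then $b_i=\beta$, and the Cauchy–Schwarz inequality gives

$$\sum_{j<i}r_ig_j\mu_i\mu_j=\beta\sum_{k\ge1}2^{-k}\sum_{i>k}\mu_i\mu_{i-k}\le\beta\sum_i\mu_i^2 .$$

So (7.1) holds. The sum in (7.3) equals $J/\beta$, and $J\ge\frac17\log_2(2/\theta)$. This proves (i) for $n=2$.

**Step 3: the case $n\ge3$.** We use separated caps on concentric spheres. This is a familiar device for convex bodies, see [10, 3].

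Take a finite or infinite sequence $\beta_k>0$ with $\sum\beta_k\le1$. Put $R_0=1$ and $R_k=R_{k-1}+\beta_k$. Let $\Omega_k$ be a maximal subset of the unit sphere of $\mathbb R^{n-2}$ whose points are at mutual distance at least $\sqrt{2\beta_k}$. It is finite, and the balls of radius $\sqrt{2\beta_k}$ around its points cover the sphere. Thus $\#\Omega_k\ge c\,\beta_k^{-(n-3)/2}$, where $c>0$ depends only on $n$.

List the pairs

$$g=(1,R_ke),\qquad r=(-R_{k-1},e),\qquad e\in\Omega_k,$$

in order of increasing $k$. All these vectors have norm at most $\sqrt5$, and $\langle r,g\rangle=\beta_k$.

Let $g'=(1,R_{k'}e')$ belong to an earlier pair. If $k'<k$, then $\langle r,g'\rangle\le R_{k'}-R_{k-1}\le0$. If $k'=k$, then

$$\langle r,g'\rangle=\beta_k-\tfrac12R_k|e-e'|^2\le0 .$$

So (7.1) holds, and the sum in (7.3) is at least

$$c\sum_{k:\ \beta_k>16\theta}\beta_k^{-(n-1)/2}.\tag{7.4}$$

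To prove (i), take $\lfloor1/(32\theta)\rfloor$ terms, all equal to $32\theta$.

To prove (ii), take $\beta_k=c_0/(k\log^2(k+1))$, with $c_0$ chosen so that $\sum\beta_k=1$. This sequence decreases, so $\beta_k\le1/k$. The number $J$ of indices with $\beta_k>16\theta$ is $\theta^{-1+o(1)}$ as $\theta\to0$. Hence (7.4) is at least

$$c\sum_{k\le J}k^{(n-1)/2}=\theta^{-(n+1)/2+o(1)}.$$

**Step 4: proof of (iii).** Given $\beta\in(0,1]$, use Step 3 with $\lfloor1/\beta\rfloor$ terms equal to $\beta$. The number $J$ of pairs is at least $\frac c2\beta^{-(n-1)/2}$.

In (7.2), take $U=[0,1]$ and replace the term $u\alpha(t)$ by $\frac32\beta|I_i|u^2$ on $I_i$. Then (A1) and (A2) hold. Since $|I_i|\int_{I_i}u^2\ge\mu_i^2$, the control $\bar u=0$ is still a global minimizer.

Here $\mathcal H_u[t]=0$. On $I_i$, the pair $(1,0)\in\mathcal T(t)$ has $A=\frac32\beta|I_i|$, $B=\beta$ and $N\le3$. With the exponent $\sigma$, the integral in (3.9) is therefore at least $\frac23J(\beta/9)^\sigma$. This tends to infinity as $\beta\to0$. $\square$

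### 7.2 Proof of Theorem 4.2

For $j\ge1$ put $\delta_j=2^{-j}$ and $\psi_j=\min\{\psi(\delta_j),1\}$. The sequence $\psi_j$ is nonincreasing, and $\sum\psi_j=\infty$.

Regard $[0,1)$ as a circle, and place on it consecutive half-open arcs $I_j$ of length $\psi_j/2$. Every point lies in infinitely many of these arcs. Define the measurable compact-valued map

$$U(t)=\{(0,0)\}\cup\{(\delta_j,\psi_j\delta_j^2)\mid t\in I_j\}.$$

We minimize $x_2(1)$ subject to

$$\dot x_1=u_1,\qquad\dot x_2=u_2-u_1x_1,\qquad u(t)\in U(t),\qquad x(0)=0 .$$

Assumption (A1) holds. For a control $u$, let $\mu_j=|\{u_1=\delta_j\}|$, so that $\mu_j\le\psi_j/2$. Then

$$\tfrac12\Big(\int_0^1u_1\Big)^2\le\sum_j\delta_j\mu_j\sum_{i\ge j}\delta_i\mu_i\le\sum_j\psi_j\delta_j^2\mu_j=\int_0^1u_2 .$$

Thus $x_2(1)\ge0$, and $\bar u=0$ is a global minimizer. Again $\bar p=(0,-1)$, $W=0$ and $Y=\mathrm{Id}$.

For $t\in I_j$, the control value $(\delta_j,\psi_j\delta_j^2)$ gives

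$$N=\delta_j(1+\psi_j^2\delta_j^2)^{1/2}\in[\delta_j,1],\qquad a=\psi_j\delta_j^2\le\psi(N)N^2,\qquad b=\delta_j^2 .$$

Fix $t\in[0,1)$. Along the infinitely many $j$ with $t\in I_j$, we have $N\to0$ and $b/N^2\to1$. $\square$
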